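# Memorization in Kernel Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel belief propagation (KBP) expands every message over the $m$ training examples. We show that on graphs with loops a single example can sustain itself as a fixed point, at sample sizes far beyond those needed to learn each edge. Let $K$ be the equivalent kernel of the ridge estimate and $\Lambda$ its effective dimension. For invariant kernels obeying a moment condition, independent variables on a $\Delta$-regular graph, and $m\ge\Lambda^{2+\varepsilon}$, we find the sharp threshold
$$m^\star=\Lambda^{\Delta-1}\sup_{a>0}\frac{a}{\mathbb E\,(a+K(x,X))^{\Delta-1}} .$$
Suppose $m/m^\star\to\kappa$ and KBP is initialized at a training example. With high probability it converges to an attracting fixed point reproducing that example if $\kappa<1$, and to the correct fixed point if $1<\kappa<\infty$. Under a further hypercontractivity assumption, memorizing fixed points exist up to $m=\Lambda^{-\varepsilon}m^\star$ for any dependence between the variables and any bounded evidence.

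When the ridge smoother has positive, comparable off-diagonal entries, we determine the memorization threshold of every bounded-degree graph up to a constant factor. In that regime, if $\Lambda\ll m\ll\Lambda^{2-\varepsilon}$, observing a bounded patch of a training image makes KBP on a grid reproduce the whole image from a uniform start. The Gaussian kernel on a high dimensional cube satisfies each set of assumptions for a range of ridge parameters.

## 1 Introduction

Kernel belief propagation (Song et al., 2011) performs inference in pairwise Markov random fields without a parametric model. Each message update is a conditional expectation, estimated by kernel ridge regression. Statistical guarantees are available for a single update (Song et al., 2009; Li et al., 2022) and for inference on trees (Song et al., 2010).

Loops introduce an effect that these analyses do not meet. A regression fit responds more strongly to its own training point than to the others. If the messages entering a node favor training example $i$, the outgoing message therefore favors example $i$ at the next node, and a loop can feed this preference back. We ask how much data is needed before KBP stops remembering individual examples. To our knowledge this question has not been studied.

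Our first result is an exact threshold on regular graphs, for independent variables and invariant kernels satisfying a moment condition. The setting isolates the effect, since exact BP then converges in one step. The learned edge operators are accurate once $m\gg\Lambda^2$, where $\Lambda$ is the effective dimension, and we work at $m\ge\Lambda^{2+\varepsilon}$. Every training example nevertheless has its own attracting fixed point until $m$ reaches $m^\star$, whose order lies between $\Lambda^{\Delta/2}$ and $\Lambda^{\Delta-1}$ for degree $\Delta$. Thus global convergence guarantees for BP (Ihler et al., 2005) do not pass to KBP merely because each edge is learned well. For hypercontractive kernels, we extend the existence of these fixed points to dependent variables and bounded evidence, losing a factor $\Lambda^{\varepsilon}$.

Our second result covers irregular graphs and all nonnegative initializations, for smoothers with positive, comparable off-diagonal entries. The threshold has order $\Lambda^{1+\gamma}$, where $\gamma$ is a graph parameter bounded in terms of the core number and the nonbacktracking spectral radius.

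Our third result, for the same smoothers, needs no special initialization. On a grid, a small observed patch of a training image can cause the entire image to be reconstructed, and the critical sample size is $\Lambda^{2+o(1)}$. Deleting the diagonal of the smoother prevents this.

## 2 Kernel Belief Propagation

Let $\mathcal G$ be a finite graph with a variable $X_s\in\mathcal X$ at each node $s$, and let $\Gamma_s$ be the set of neighbors of $s$. The training set consists of $m$ i.i.d. joint observations $x^j=(x^j_s)_s$. Let $k$ be a kernel with RKHS $\mathcal F$, and let $L_s$ be its Gram matrix on $x_s^1,\dots,x_s^m$. Writing $f_{ts}$ for the message from $t$ to $s$, the full rank update of Song et al. (2011) is
$$
w_{ts}(j)=\psi_t(j)\prod_{u\in\Gamma_t\setminus s}f_{ut}(x_t^j),\qquad
f_{ts}\leftarrow\sum_{j}\big[(L_s+\lambda mI)^{-1}w_{ts}\big]_j\,k(x_s^j,\cdot).\tag{1}
$$
Here $\psi_t(j)$ is the local evidence evaluated at $x_t^j$, with $\psi\equiv1$ when there is none. Updates are synchronous, and messages are defined up to nonzero scalars. We read off beliefs at the training points,
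$$\mathbb B_s(j)=\psi_s(j)\prod_{u\in\Gamma_s}f_{us}(x_s^j).$$

The *cue* for example $i$ is the initialization in which every $w_{ts}$ is the $i$th coordinate vector. On a tree the initialization is forgotten after finitely many steps. We want to know when a cue is forgotten on a graph with loops.

## 3 Properties of the Ridge Update

Let $\nu$ be the common marginal law of the variables, and give $\mathcal F$ the norm
$$\|f\|^2=\mathbb E_\nu f^2+\lambda\|f\|_{\mathcal F}^2 .$$
Its reproducing kernel $K$ is the *equivalent kernel*. It is obtained by replacing each Mercer eigenvalue $\mu$ of $k$ by $\mu/(\mu+\lambda)$. Write $K_x=K(x,\cdot)$. The normal equations of ridge regression turn (1) into
$$
f_{ts}\leftarrow(I+D_s)^{-1}\frac1m\sum_jw_{ts}(j)K_{x_s^j},\qquad
D_s:=\frac1m\sum_jK_{x_s^j}\otimes K_{x_s^j}-\mathbb E[K_X\otimes K_X].\tag{2}
$$

We call $k$ *invariant* if it is continuous and a compact group acts transitively on $\mathcal X$, preserving $k$ and $\nu$. Cubes, spheres and compact groups give examples. For such kernels, neither $K(x,x)$ nor the law of $K(x,X)$ depends on $x$. Set
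$$\Lambda=K(x,x),\qquad \sigma^2=\mathbb E\,K(x,X)^2,\qquad h=\mathbb E\,K(x,X).$$
Then $\Lambda=\sum\mu/(\mu+\lambda)$ is the effective dimension, and $h\le\sigma\le\sqrt\Lambda$. The bump $K_x$ has height $\Lambda$ at $x$ and root mean square $\sigma$. The empirical edge operator $\frac1m\sum_jK_{x_s^j}\otimes K_{x_t^j}$ has Hilbert–Schmidt error $O_P(\Lambda/\sqrt m)$, so edges are learned accurately when $m\gg\Lambda^2$.

In Section 4 we fix $\mathcal G$ and consider a sequence of problems $(\mathcal X,k,\lambda,m)$. We use two assumptions.

**(A)** The kernel is invariant, $\Lambda\to\infty$, $h\to1$, and $\|K_x\|_{L^q(\nu)}=O(\sigma)$ for each fixed $q<\infty$.

**(B)** $\|f\|_{L^\Delta(\nu)}=O(\|f\|)$, uniformly over $f\in\mathcal F$.

## 4 The Memorization Threshold

### 4.1 Independent Variables

We begin with a heuristic calculation. Let $\mathcal G$ be $\Delta$-regular, put $d=\Delta-1$, and normalize $w_{ts}(i)=1$. By (2), the outgoing message is roughly proportional to $K_{x_s^i}+\sum_{j\ne i}w_{ts}(j)K_{x_s^j}$. Under independence the sum averages out to the constant $a=\sum_{j\ne i}w_{ts}(j)$. If the incoming messages have the same form, with $a\ll\Lambda$, this constant evolves by
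$$a\leftarrow \frac{m}{\Lambda^d}P(a),\qquad P(a):=\mathbb E\,(a+K(x,X))^d .$$
The example should survive when this recursion has a fixed point. This suggests the threshold
$$m^\star:=\Lambda^{d}\sup_{a>0}\frac a{P(a)} .\tag{3}$$
Under (A) we have $m^\star\asymp\Lambda(\Lambda/\sigma)^{\Delta-2}$ (Lemma 1 in the Supplement). The prediction is correct, including its constant.

**Theorem 1.** *Let $\mathcal G$ be $\Delta$-regular with $\Delta\ge4$, let the variables be independent with law $\nu$, and let $\psi\equiv1$. Assume (A), $m\ge\Lambda^{2+\varepsilon}$ for a fixed $\varepsilon>0$, and $m/m^\star\to\kappa\in[0,\infty)$. With probability tending to one, the following hold simultaneously for all $i\le m$.*

1. *From constant messages, KBP converges to an attracting fixed point with $f_{ts}=1+o(1)$ uniformly on $\mathcal X$.*
2. *If $\kappa<1$, then from cue $i$, KBP converges to an attracting fixed point with $f_{ts}=K_{x_s^i}+O(\sigma)$ uniformly on $\mathcal X$. At this fixed point, $|\mathbb B_s(j)|\le\Lambda^{-\Delta/3}|\mathbb B_s(i)|$ for all $s$ and all $j\ne i$.*
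3. *If $\kappa>1$, then from cue $i$, KBP converges to the fixed point of part 1.*

For $\Delta\ge5$ the threshold always lies in the range covered, since $m^\star\gtrsim\Lambda^{\Delta/2}$. Below it, KBP has at least $m+1$ attracting fixed points, although the true model has no interactions.

### 4.2 Dependent Variables and Evidence

Independence lets us compute the constant, but memorization does not require it.

**Theorem 2.** *Let $\mathcal G$ have minimum degree at least $\Delta\ge4$, and let the variables have any joint law with marginals $\nu$. Assume (A), (B), and $\Lambda^{2+\varepsilon}\le m\le\Lambda^{-\varepsilon}m^\star$ for a fixed $\varepsilon>0$. Fix $R\ge1$. With probability tending to one, for every $i$ and all evidence with values in $[1/R,R]$, KBP started from cue $i$ converges to an attracting fixed point at which*
$$\sum_{j\ne i}|\mathbb B_s(j)|=o\big(|\mathbb B_s(i)|\big)\quad\text{for every node }s .$$

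## 5 Positive Smoothers on General Graphs

### 5.1 The Threshold of a Graph

The values of $f_{ts}$ at the training points are $H_sw_{ts}$, where $H_s=L_s(L_s+\lambda mI)^{-1}$. In this section we replace (A) and (B) by a deterministic condition on these matrices. Now $\Delta$ denotes the maximum degree.

**(P)** There are $\Lambda>2$ and $R\ge r\ge1$ such that, for every $s$, some positive multiple $M_s$ of $H_s$ has off-diagonal entries in $[1/r,r]$ and diagonal entries in $[\Lambda/r,r\Lambda]$. The evidence lies in $[1/R,R]$.

We normalize each $w_{ts}$ to a probability vector and put $A=(4R^2)^\Delta$.

Suppose each incoming message is larger at index $i$ than elsewhere by a factor $\Lambda^{\theta_{ut}}$. Then $w_{ts}(i)$ is about $\min\{1,\Lambda^{\sum_u\theta_{ut}}/m\}$, and the outgoing message is larger at $i$ by about $1+\Lambda w_{ts}(i)$. With $m=\Lambda^{1+g}$, the exponents should therefore follow the map
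$$F_g(\theta)_{ts}=\min\Big\{1,\ \Big(\sum_{u\in\Gamma_t\setminus s}\theta_{ut}-g\Big)_+\Big\}.\tag{4}$$
This leads us to define
$$\gamma(\mathcal G):=\sup_{\theta\ne0}\ \min_{(t,s):\,\theta_{ts}>0}\Big(\sum_{u\in\Gamma_t\setminus s}\theta_{ut}-\theta_{ts}\Big),\tag{5}$$
where $\theta$ assigns a number in $[0,1]$ to each directed edge.

Always $0\le\gamma\le(\rho-1)_+$, where $\rho$ is the spectral radius of the nonbacktracking matrix. A subgraph of minimum degree $n$ gives $\gamma\ge n-2$. Hence $\gamma=0$ on forests, and $\gamma=\Delta-2$ on $\Delta$-regular graphs with $\Delta\ge2$.

**Theorem 3.** *Assume (P), and let $\gamma=\gamma(\mathcal G)$.*

1. *Suppose $A\Lambda\le m\le\Lambda^{1+\gamma}/A$. There is a directed edge $e$ such that, for every $i$, the orbit of cue $i$ satisfies*
$$w_e(i)\ge\big(1+Am/\Lambda^{1+\gamma}\big)^{-1}\ge\tfrac12$$
*at all times. Each $i$ also has a fixed point with this property, and these $m$ fixed points are distinct.*
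2. *Suppose $m>A\Lambda^{1+\gamma}$. From any initial probability vectors, all weights are eventually at most $A/m$. If in addition*
$$(\Delta-1)\Big(1-\frac1{r^2(1+A\Lambda/m)}\Big)<1,$$
*then all these orbits converge to the same fixed point.*

### 5.2 Reconstruction From a Patch

Suppose node $t$ is observed to take the value $x_t^i$. We estimate its likelihood message by regressing the indicator of that value on $X_s$. Thus $w_{ts}$ is held at the $i$th coordinate vector.

**Theorem 4.** *Assume (P) on a square grid of any size, with $\Delta=4$. Let a $b\times b$ patch be observed at the values of training example $i$, and let all other weights start uniform.*

1. *If $A\Lambda\le m\le\Lambda^{2-\varepsilon}/A$ for some $\varepsilon>0$, and $b\ge1+1/\varepsilon$, then eventually every unobserved node has $\sum_{j\ne i}\mathbb B_s(j)\le R^2\Lambda^{-\varepsilon}\,\mathbb B_s(i)$.*
2. *If $m\ge A\Lambda^2$, then no unobserved node ever puts more than a fraction $R^2/\Lambda$ of its belief on one training example.*

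In this regime there is a simple remedy.

**Proposition 5.** *Assume (P) and $m\ge A\Lambda$, and set the diagonal of every $M_s$ to zero. After each update, all weights on edges leaving unobserved nodes are at most $A/m$. At such weights, the deletion changes each message value on the training set by a fraction at most $r^2A\Lambda/m$.*

## 6 Associative Memories and Potts Models

The closest earlier work is that of Furtlehner et al. (2010). They deliberately associate a BP fixed point with each component of a binary mixture, and analyze the limit of large connectivity through the Hopfield model. Braunstein et al. (2011) learn sparse Ising models with prescribed memory states. In our setting the degree is fixed, and the stored patterns are individual samples from a distribution that need have no clusters. The failures of Bethe learning found by Heinemann and Globerson (2011) are also different, since they persist with exact marginals.

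Update (1) resembles dense associative memories (Krotov and Hopfield, 2016) and their kernel versions (Iatropoulos et al., 2022). With interactions of order $\Delta$ on $p$ bits, these store about $p^{\Delta-1}$ patterns, limited by random crosstalk. For a linear kernel, KBP reaches its limit earlier, at order $p^{\Delta/2}$, because the other examples add up coherently along the constant function. Up to logarithms, this is also the order at which empirical $\Delta$th moments concentrate uniformly (Guédon and Rudelson, 2007).

When $r=1$, condition (P) makes KBP identical to BP for a ferromagnetic Potts model whose $m$ colors are the training examples. On regular graphs, that special case is governed by the known tree threshold (Häggström, 1996). Theorem 1 goes beyond it to random signed smoothers, and Theorem 3 to irregular graphs and unequal entries.

Two ideas in our proofs have precedents. Operator norms from $\ell_{\Delta/(\Delta-1)}$ to $\ell_\Delta$ were linked to BP by Galanis et al. (2015). Growing rectangles are a standard device in bootstrap percolation (Aizenman and Lebowitz, 1988).

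## 7 Examples

Let $\nu$ be uniform on $\{\pm1\}^p$, with $p\to\infty$. For a standard normal $Z$, put
$$c_\Delta=\sup_{z>0}\frac{z}{\mathbb E(z+Z)^{\Delta-1}} .$$
For even $\Delta$ this equals $1/(\Delta-1)!!$. The claims below are verified in Section 5 of the Supplement.

**Linear kernel:** For $k=1+\langle x,x'\rangle$ and $\lambda\to0$, assumptions (A) and (B) hold, and $m^\star\sim c_\Delta\,p^{\Delta/2}$.

**Gaussian kernel:** Take $k=\exp(-\tau\|x-x'\|^2/2p)$ with $\tau>0$ fixed, which is the scaling given by the median heuristic. Let $\lambda=p^{-\alpha}$, where $\alpha>0$ is not an integer, and let $n_0=\lfloor\alpha\rfloor$. Then (A) and (B) hold, with
$$\Lambda\sim p^\alpha e^{-\tau}\sum_{n>n_0}\frac{\tau^n}{n!},\qquad\sigma^2\asymp p^{n_0}+p^{2\alpha-n_0-1}.\tag{6}$$
The threshold lies in the range of Theorem 1 for every $\Delta\ge4$. For $1<\alpha<3/2$, linear functions are asymptotically unshrunk and
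$$m^\star\sim c_\Delta\,\Lambda^{\Delta-1}p^{1-\Delta/2}.$$
On a two dimensional torus this is $\Lambda^3/(3p)$.

**Gaussian kernel with strong regularization:** Let $\alpha<1/2$ and $\lambda m\to\infty$, with $m$ and the number of nodes at most polynomial in $p$. For any joint law with uniform marginals, the smoother bounds in (P) hold with probability tending to one, with $r\to1$ and $\Lambda=(1-e^{-\tau})/\lambda$. In this range, when $\gamma>0$, memorization begins at $\lambda\asymp m^{-1/(1+\gamma)}$. Reconstruction from a patch begins at $\lambda=m^{-1/2+o(1)}$, which in this example requires $p\gg m$.

## 8 Conclusions and Further Work

Loopy KBP can act as an associative memory for its training set. In the regimes studied here, the sample size needed to erase that memory has an exponent determined by the graph.

Several questions remain open. For signed smoothers, our converse concerns the cues and bounded $m/m^\star$, and does not exclude other fixed points. We have proved reconstruction from a patch, and its remedy, only under (P). We have also not analyzed low rank updates or parameters pooled across edges.

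# Supplementary to Memorization in Kernel Belief Propagation

Section 1 collects tools and concentration bounds. Sections 2 and 3 prove Theorems 1 and 2. Section 4 treats positive smoothers, and Section 5 verifies the examples.

## 1 Preliminaries

We use three published results.

* **Marcinkiewicz–Zygmund inequality** (see Ledoux and Talagrand, 1991). For i.i.d. centered $Y_j$ in a Hilbert space and $q\ge2$, we have $\mathbb E\|\sum_{j\le m}Y_j\|^q\le C_qm^{q/2}\,\mathbb E\|Y_1\|^q$.
* **Earle and Hamilton (1970).** A holomorphic map from the open unit ball of a complex Banach space into a concentric ball of smaller radius has a unique fixed point. Its iterates converge to that point uniformly.
* **Guédon and Rudelson (2007, Theorem 3, Euclidean case).** For i.i.d. vectors with $\|Y_j\|^2\le\Lambda$ and $q\ge2$,
$$\mathbb E\sup_{\|f\|\le1}\frac1m\sum_j|\langle f,Y_j\rangle|^q\le C_q\Big(\sup_{\|f\|\le1}\mathbb E|\langle f,Y_1\rangle|^q+\frac{\Lambda^{q/2}\log m}m\Big).$$
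The constant is dimension free, so the bound extends to separable Hilbert spaces by monotone convergence.

In Sections 1–3, $\Lambda$ is large, and the constants $c,C>0$ do not depend on $\Lambda$ or $i$. We may assume $\varepsilon\le1$. Put
$$\zeta=\Lambda^{-\varepsilon/8},\qquad\eta=\zeta^2,\qquad\omega=\Lambda^{\varepsilon/(8\Delta^2)} .$$
Then $\Lambda/\sqrt m\le\eta^2$, $\ \omega^\Delta\eta\le\zeta$, and $\frac12\le\sigma\le\sqrt\Lambda$.

Every $f\in\mathcal F$ satisfies $|f(x)|\le\sqrt\Lambda\,\|f\|$. By invariance, constants are Mercer eigenfunctions. Hence $\mathbb EK_X$ is the constant function $h$, and $\|1\|^2=1/h$. It follows that $\bar K_x:=K_x-h$ is the orthogonal projection of $K_x$ onto $1^\perp$, and that $\mathbb E\bar K_X=0$.

**Lemma 1.** *The polynomial $P(a_1,\dots,a_d):=\mathbb E\prod_u(a_u+K(x,X))$ has nonnegative coefficients. For $a\ge0$,*
$$c\,(a+1)(a+\sigma)^{d-1}\le P(a)\le C(a+\sigma)^d .$$
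*Consequently $m^\star\asymp\Lambda^d\sigma^{1-d}$, and the supremum in (3) is attained at some $a^\star\in(0,C\sigma]$.*

*Proof.* The kernel $\bar K$ is positive semidefinite, and so are its pointwise powers. By invariance,
$$\mathbb E\bar K(x,X)^n=\iint\bar K^n\,d\nu\,d\nu\ge0 .$$
This gives the first claim. The upper bound follows from (A).

For the lower bound, expand $P(a)=\sum_n\binom dn(a+h)^{d-n}\,\mathbb E\bar K^n$. Keep the term $n=0$ and the term with the largest even $n\le d$. In the latter, use $\mathbb E\bar K^n\ge(\sigma^2-h^2)^{n/2}$.

Finally, $a/P(a)$ vanishes at $0$, is at most $C(a+\sigma)^{1-d}$, and is at least $c\sigma^{1-d}$ at $a=\sigma$. ∎

**Lemma 2.** *Write $k_j=K(x_t^i,x_t^j)$. Under the hypotheses of Theorem 1 or 2, with probability tending to one, for all $t$ and $i$,*
$$\max_{j\ne i}|k_j|\le\omega\sigma,\quad\|D_t\|\le\omega\eta^2,\quad\|D_t1\|\le\frac{\omega\eta^2}{\sqrt\Lambda},\quad\|D_tK_{x_t^i}\|\le\frac{\omega\eta^2\sigma}{\sqrt\Lambda}.\tag{7}$$
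*If the variables are independent, then also, for all directed edges $(t,s)$ and $0\le n\le d$,*
$$
\begin{gathered}
\Big|\sum_{j\ne i}k_j^n-m\,\mathbb EK^n\Big|\le\omega\sqrt m\,\sigma^n,\qquad
\Big\|\sum_{j\ne i}k_j^n\bar K_{x_s^j}\Big\|\le\omega\sqrt{m\Lambda}\,\sigma^n,\\
\Big\|\sum_{j\ne i}k_j^n\,\bar K_{x_s^j}\otimes K_{x_t^j}\Big\|\le\omega\sqrt m\,\Lambda\,\sigma^n .
\end{gathered}\tag{8}
$$

*Proof.* The first bound follows from (A) and Markov's inequality.

The quantities $D_t$ and $D_t1$ are averages of i.i.d. centered terms. These have Hilbert–Schmidt norm $O(\Lambda)$ and norm $O(\sqrt\Lambda)$, respectively.

For the remaining bounds, condition on $x^i$. In $D_tK_{x_t^i}$, the term $j=i$ contributes $O(\Lambda^{3/2}/m)=O(\eta^4/\sqrt\Lambda)$. The other terms are centered, with $L^q$ norms $O(\sigma\sqrt\Lambda)$. In (8), the centered summands have $L^q$ norms $O(\sigma^n)$, $O(\sigma^n\sqrt\Lambda)$ and $O(\sigma^n\Lambda)$. The last two are centered already, because $x_s^j$ is independent of $x_t^j$.

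Apply the Marcinkiewicz–Zygmund and Markov inequalities. Each bound fails with probability $O(\omega^{-q})$, for any fixed $q$. Since $m=O(\Lambda^d)$, a union bound with $q$ large finishes the proof. ∎

We work on this event from now on. There $\|(I+D_s)^{-1}\|\le2$, and
$$\frac1m\sum_j|f(x_s^j)|^2\le2\|f\|^2,\qquad\Big\|\sum_jv_j\bar K_{x_s^j}\Big\|^2\le2m\sum_j|v_j|^2 .\tag{9}$$
The second inequality follows from the first by duality and projection. We complexify $\mathcal F$, which preserves these bounds.

## 2 Proof of the Sharp Threshold

Fix $i$. Represent a message into node $t$ by a pair $(a,\delta)\in\mathbb C\times\mathcal F$, standing for the function $a+K_{x_t^i}+\delta$. Put $b=|a|+\sigma$, and call the pair *regular* if $\|\delta\|\le\eta b/\sqrt\Lambda$. By (2) and (7), the cue is represented by $a=0$ and $\|\delta\|\le2\omega\eta^2\sigma/\sqrt\Lambda$. In particular, it is regular.

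**Lemma 3.** *Suppose the $d$ messages used to update $(t,s)$ are regular pairs $(a_u,\delta_u)$, and $W:=w_{ts}(i)\ne0$. Put $Q=m\prod_ub_u/|W|$. The outgoing message is proportional to a pair $(a',\delta')$, depending holomorphically on the inputs, with*
$$\Big|a'-\frac{hmP(a_1,\dots,a_d)}W\Big|\le\frac{C\zeta Q}\sigma,\qquad\|\delta'\|\le\frac{C\zeta\eta\,(Q+|a'|+\sigma)}{\sqrt\Lambda}.\tag{10}$$

*Proof.* Let $\Pi=\prod_ub_u$. For $j\ne i$, expand
$$w(j)=\prod_u\big(a_u+k_j+\delta_u(x_t^j)\big)$$
according to the number of factors $\delta_u$. We have $|a_u+k_j|\le\omega b_u$ and $\sup|\delta_u|\le\eta b_u$. By (9), the root mean square of $\delta_u$ over the sample is at most $2\eta b_u/\sqrt\Lambda$.

In $\sum_{j\ne i}w(j)$, the terms with no $\delta$ give $mP(a_1,\dots,a_d)+O(\omega\sqrt m\,\Pi)$, by (8). The other terms give $O(\omega^d\eta m\Pi/\sqrt\Lambda)$. Hence
$$\sum_{j\ne i}w(j)=mP(a_1,\dots,a_d)+O(\zeta m\Pi/\sigma).$$

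Next consider $V=\sum_{j\ne i}w(j)\bar K_{x_s^j}$.

* The terms with no $\delta$ have norm $O(\omega\sqrt{m\Lambda}\,\Pi)$, by the second bound in (8).
* The terms with exactly one $\delta$ have norm $O(\omega\sqrt m\,\Lambda\cdot\eta\Pi/\sqrt\Lambda)$, by the third bound in (8).
* In the remaining terms, bound one $\delta$ in root mean square and all other factors uniformly. Then (9) gives $O(\omega^d\eta^2m\Pi/\sqrt\Lambda)$.

Since $\sqrt m\,\Lambda\le\eta^2m$, we obtain $\|V\|=O(\zeta\eta m\Pi/\sqrt\Lambda)$.

Set $a'=h\sum_{j\ne i}w(j)/W$. By (2), the outgoing message is proportional to $(I+D_s)^{-1}(a'+K_{x_s^i}+V/W)$. This equals $a'+K_{x_s^i}+\delta'$, where
$$\delta'=(I+D_s)^{-1}\big(V/W-D_s(a'+K_{x_s^i})\big).$$
Now (7) gives (10). ∎

**Part 1.** Consider messages $1+\delta_u$ with $\|\delta_u\|<\zeta/\sqrt\Lambda$. Then $w(j)=1+O(\zeta)$ for every $j$. Let $V=\sum_jw(j)\bar K_{x_s^j}$. Expand as in Lemma 3, using $n=0$ in (8) and bounding the term $j=i$ by $2\sqrt\Lambda$. This gives $\|V\|=O(\zeta^2m/\sqrt\Lambda)$.

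The outgoing message is proportional to $1+\delta'$, where
$$\delta'=(I+D_s)^{-1}\Big(\frac V{h\sum_jw(j)}-D_s1\Big),\qquad\|\delta'\|=O(\zeta^2/\sqrt\Lambda).$$
So the update maps the product of these balls holomorphically into a product of smaller balls. By the Earle–Hamilton theorem it has a fixed point attracting the whole product. This point is the limit of a real orbit, so it is real. Its messages are within $\zeta$ of $1$ uniformly.

**Part 2.** Consider the domain where every pair satisfies $|a|<a^\star$ and $\|\delta\|<\eta\sigma/\sqrt\Lambda$. On it, $b_u\asymp\sigma$, $\ W=(1+o(1))\Lambda^d$, and $Q\asymp m\sigma^d/\Lambda^d=O(\sigma)$.

By Lemma 1, $|P(a_1,\dots,a_d)|\le P(a^\star)$ and $\sigma^{d-1}\le CP(a^\star)$. Therefore (10) gives
$$|a'|\le(1+o(1))\frac{mP(a^\star)}{\Lambda^d}=(\kappa+o(1))\,a^\star,\qquad\|\delta'\|=o(\eta\sigma/\sqrt\Lambda).$$
As $\kappa<1$, the Earle–Hamilton theorem gives a fixed point attracting the whole domain, which contains the cue. Every sufficiently close family of messages is also represented in the domain, so the fixed point is attracting for KBP.

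Its messages are $K_{x_s^i}+O(\sigma)$. They equal $(1+o(1))\Lambda$ at $x_s^i$, and are $O(\omega\sigma)$ at the other training points. Since $\omega\sigma/\Lambda=o(\Lambda^{-1/3})$, the bound on the beliefs follows.

**Part 3.** Here $m\asymp m^\star$ and the orbit is real. Put $\varphi(a)=hmP(a)/\Lambda^d$. By (3), there is a fixed $\kappa'>1$ with $\varphi(a)\ge\kappa'a$ for all $a\ge0$. By Lemma 1, $\varphi(0)\ge c$. Let $a_n^-$ and $a_n^+$ be the smallest and largest values of $a$ over the directed edges at time $n$.

*First stage: $0\le a_n^-\le a_n^+\le\sigma$.* Here $Q=O(\sigma)$, so (10) preserves regularity. Also $W=(1+O(\zeta))\Lambda^d$ and $P(a_1,\dots,a_d)\ge c\sigma^{d-1}$. Monotonicity of $P$ then gives
$$(1-C\zeta)\,\varphi(a_n^-)\le a_{n+1}^-\le a_{n+1}^+\le(1+C\zeta)\,\varphi(a_n^+).$$
Thus $a_1^-\ge c$, the sequence $a_n^-$ grows geometrically, and the stage lasts $O(\log\Lambda)$ steps.

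We check that the edges stay synchronized. By (A), the coefficient of $a^l$ in $\varphi$ is $O(\sigma^{1-l})$. For $0<a\le\sigma$ this gives $a\varphi'(a)-\varphi(a)\le Ca^2/\sigma$, and hence $a\varphi'(a)/\varphi(a)\le1+Ca/\sigma$. So $\xi_n=\log(a_n^+/a_n^-)$ satisfies
$$\xi_1\le C\zeta,\qquad\xi_{n+1}\le C\zeta+(1+Ca_n^+/\sigma)\,\xi_n .$$
As long as $\xi_n\le\log2$, geometric growth gives $\sum_na_n^+\le2\sum_na_n^-=O(\sigma)$. By induction, $\xi_n=O(\zeta\log\Lambda)=o(1)$ up to and including the first time that $a_n^+>\sigma$. At that time $a_n^-\ge\sigma/2$.

*Second stage: $a_n^-\ge\sigma/2$.* Now $P(a_1,\dots,a_d)\ge\prod_ua_u\ge c\prod_ub_u$, and $W=(1+O(\eta))\prod_u(a_u+\Lambda)$. Hence (10) gives
$$a'=(1+O(\zeta))\,hm\,\frac{P(a_1,\dots,a_d)}{\prod_u(a_u+\Lambda)} .$$
In particular $Q=O(a')$, so regularity is again preserved.

The fraction is nondecreasing in each $a_u\ge\sigma/2$. To see this, write $P=a_1P_1+P_2$, with $P_1,P_2$ independent of $a_1$. By (A), $P_2\le C\sigma\prod_{u>1}b_u\le C'\sigma P_1\le\Lambda P_1$. So $(a_1P_1+P_2)/(a_1+\Lambda)$ is nondecreasing in $a_1$. It follows that
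$$a_{n+1}^-\ge(1-C\zeta)\,\varphi(a_n^-)\,(1+a_n^-/\Lambda)^{-d}.$$
There are three ranges.

* If $a_n^-\le\sqrt{\sigma\Lambda}$, the bound $\varphi(a)\ge\kappa'a$ gives growth by a fixed factor greater than one.
* If $\sqrt{\sigma\Lambda}\le a_n^-\le\Lambda$, the bound $\varphi(a)\ge hma^d/\Lambda^d\ge ca(a/\sigma)^{d-1}$ gives growth by a factor tending to infinity.
* If $a_n^-\ge\Lambda$, then $a_{n+1}^-\ge cm$.

So eventually every $a$ is at least $cm$. Each message is then proportional to $1+(K_{x_s^i}+\delta)/a$, and the second term has norm $O(\eta/\sqrt\Lambda)$. The orbit has entered the domain of Part 1, which completes the proof of Theorem 1. ∎

## 3 Proof for Dependent Variables

Fix $i$. For vectors indexed by $j\ne i$, write $|z|_q=(\frac1m\sum_{j\ne i}|z_j|^q)^{1/q}$, and let $\Delta'=\Delta/(\Delta-1)$. Put
$$N=\max_s\sup_{\|f\|\le1}\Big(\frac1m\sum_j|f(x_s^j)|^\Delta\Big)^{1/\Delta}.$$
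By (B), the Guédon–Rudelson bound and Markov's inequality, $N^2\le\omega(1+\Lambda m^{-2/\Delta})$ with probability tending to one. Passing to complex $f$ costs only a constant, which $\omega$ absorbs.

Let $\beta=4\omega\sigma/\Lambda$. By Lemma 1, $m(\sigma/\Lambda)^\Delta\asymp(m/m^\star)\,\sigma^2/\Lambda=O(\Lambda^{-\varepsilon})$. Therefore
$$m\beta^\Delta=o(1),\qquad\frac{mN^2\beta^{\Delta-2}}\Lambda\le C\omega^\Delta\Big[\frac m{m^\star}+\big(m(\sigma/\Lambda)^\Delta\big)^{1-2/\Delta}\Big]=o(1).\tag{11}$$

Describe a message by the ratios $z_{ts}(j)=f_{ts}(x_s^j)/f_{ts}(x_s^i)$ for $j\ne i$. Consider the complex domain where $|z_{ts}|_\Delta<\beta$ on every directed edge. By (11), all coordinates there have modulus at most one.

The ratios $v_j=w_{ts}(j)/w_{ts}(i)$ are products of at least $\Delta-1$ such vectors and an evidence ratio. Hölder's inequality gives $|v|_{\Delta'}\le R^2\beta^{\Delta-1}$. By (2), the outgoing message is proportional to $f_0+f_1$, where
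$$f_0=(I+D_s)^{-1}K_{x_s^i},\qquad f_1=(I+D_s)^{-1}\sum_{j\ne i}v_jK_{x_s^j}.$$

By (7), $\sup|f_0-K_{x_s^i}|\le\sigma$. Identifying functions with their values on the sample, we get
$$f_0(x_s^i)=(1+o(1))\Lambda,\qquad|f_0|_\Delta\le2\omega\sigma=\beta\Lambda/2 .$$
By duality, $\|\sum_jv_jK_{x_s^j}\|\le mN|v|_{\Delta'}$. Hence (11) gives
$$|f_1|_\Delta\le2mN^2R^2\beta^{\Delta-1}=o(\beta\Lambda).$$
Since $I+D_s$ is symmetric,
$$|f_1(x_s^i)|=\Big|\sum_{j\ne i}v_jf_0(x_s^j)\Big|\le m\,|v|_{\Delta'}|f_0|_\Delta\le R^2m\beta^\Delta\Lambda=o(\Lambda).$$

The update is therefore holomorphic on the domain, and its output satisfies $|z_{ts}|_\Delta\le(\frac12+o(1))\beta$. The cue, whose message is $f_0$, lies in the domain. The Earle–Hamilton theorem gives convergence to an attracting fixed point. Finally, each belief contains at least $\Delta$ messages, so Hölder's inequality gives
$$\sum_{j\ne i}|\mathbb B_s(j)/\mathbb B_s(i)|\le R^2m\beta^\Delta=o(1).$$
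This proves Theorem 2. ∎

## 4 Proofs for Positive Smoothers

### 4.1 The Graph Parameter

Write $(B\theta)_{ts}=\sum_{u\in\Gamma_t\setminus s}\theta_{ut}$, so that $B$ is the nonbacktracking matrix. Scaling $\theta$ toward zero in (5) shows that $\gamma\ge0$. The indicator of a subgraph of minimum degree $n$ shows that $\gamma\ge n-2$.

Suppose $\gamma>0$. For each nonempty set $S$ of directed edges, maximize the continuous function $\min_{e\in S}(B\theta-\theta)_e$ over $\theta\in[0,1]^S$. The best of these finitely many maximizers has value at least $\gamma$. It is therefore nonzero and attains (5). Its largest entry is $1$, since otherwise it could be scaled up. It satisfies $B\theta\ge(1+\gamma)\theta$, which gives $\rho\ge1+\gamma$. It also satisfies $F_g(\theta)\ge\theta$ for all $g\le\gamma$.

Now let $g>\gamma$, where $\gamma$ may be zero. The map $F_g$ is monotone and continuous, so its iterates from the all-ones vector decrease to a fixed point $\theta$. On the support of $\theta$ we have $B\theta-\theta\ge g$, so (5) forces $\theta=0$. Zero is reached in finitely many steps, because $F_g(\theta)=0$ once $\max_e\theta_e\le g/\Delta$.

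### 4.2 A Comparison Lemma

Put $y_e(j)=1+(\Lambda-1)w_e(j)\in[1,\Lambda]$. Condition (P) gives
$$y_{ts}(j)/r\le(M_sw_{ts})(j)\le r\,y_{ts}(j).\tag{12}$$
Let $g_\pm=\log_\Lambda(m/\Lambda)\pm\log_\Lambda A$. On edges leaving observed nodes, set $F_g(\theta)_e=1$. Call a state *$i$-clean* if $w_e(j)\le A/m$ for all $e$ and all $j\ne i$. Primes denote updated values.

**Lemma 4.** *Let $m\ge A\Lambda$, and let any observed nodes take the values of example $i$.*

1. *If $\max_jy_e(j)\le2\Lambda^{\theta_e}$ for all $e$, then $\max_jy'_e(j)\le2\Lambda^{F_{g_-}(\theta)_e}$ for all $e$.*
2. *If the state is $i$-clean and $y_e(i)\ge\frac12\Lambda^{\theta_e}$ for all $e$, then the new state is $i$-clean and $y'_e(i)\ge\frac12\Lambda^{F_{g_+}(\theta)_e}$. Moreover,*
$$w'_e(i)\ge\big(1+Am\Lambda^{-(B\theta)_e}\big)^{-1}.\tag{13}$$

*Proof.* The claims are immediate on edges leaving observed nodes. On any other edge $e=(t,s)$, put $Y(j)=\prod_{u\in\Gamma_t\setminus s}y_{ut}(j)\ge1$. By (12), the unnormalized new weight of $j$ is within a factor $R^\Delta$ of $Y(j)$. In particular,
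$$w'_e(j)\le R^{2\Delta}Y(j)/m .$$

For the first claim, this gives
$$y'_e(j)\le1+\Lambda w'_e(j)\le1+\Lambda^{(B\theta)_e-g_-},$$
and we also have $y'_e(j)\le\Lambda$.

For the second claim, cleanness and $m\ge A\Lambda$ give $Y(j)\le2^{\Delta-1}$ for $j\ne i$. So the new state is clean. Since $Y(i)\ge2^{1-\Delta}\Lambda^{(B\theta)_e}$,
$$\frac{1-w'_e(i)}{w'_e(i)}\le R^{2\Delta}4^{\Delta-1}m\Lambda^{-(B\theta)_e},$$
which implies (13). Finally, use $y'_e(i)\ge\max\{1,\Lambda w'_e(i)\}$ and $(1+x)^{-1}\ge\frac12\min\{1,1/x\}$. ∎

### 4.3 Proof of Theorem 3

**Part 1.** The hypotheses give $0<g_+\le\gamma$. Let $\theta$ attain (5). By Lemma 4, the $i$-clean states with $y_e(i)\ge\frac12\Lambda^{\theta_e}$ for all $e$ form an invariant set. This set is compact and convex, and it contains the cue. By Brouwer's theorem it contains a fixed point.

Choose an edge $e$ with $\theta_e=1$. Then $(B\theta)_e\ge1+\gamma$, and (13) gives the stated bound. The fixed points for different $i$ are distinct, because $A/m\le1/\Lambda<\frac12$.

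**Part 2.** Here $g_->\gamma$. Apply Lemma 4 starting from $\theta\equiv1$. Eventually every $y_e(j)$ is at most $2$. One step later the state lies in
$$\mathcal C=\{w:\ \max_jw_e(j)\le A\min_jw_e(j)\text{ for all }e\}.$$
On $\mathcal C$ we have $w_e(j)\le A/m$ and $y_e(j)\le1+A\Lambda/m\le2$, so $\mathcal C$ is invariant.

In logarithmic coordinates modulo constants, $\mathcal C$ is compact and convex. The Jacobian of $\log w\mapsto\log(M_sw)$ is the stochastic matrix with entries
$$\frac{M_s(j,l)\,w(l)}{(M_sw)(j)}\ge\frac{w(l)}{r^2(1+A\Lambda/m)} .$$
Its rows share a common part of mass $\pi=1/(r^2(1+A\Lambda/m))$. It therefore contracts the seminorm $\max-\min$ by the factor $1-\pi$. An update adds at most $\Delta-1$ such terms to a fixed evidence term. Hence it is a contraction of $\mathcal C$ when $(\Delta-1)(1-\pi)<1$. ∎

### 4.4 Proof of Theorem 4

Let $\theta^0$ equal $1$ on edges leaving observed nodes and $0$ elsewhere. The initial state satisfies both hypotheses of Lemma 4 with $\theta=\theta^0$.

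**Part 1.** We have $g_+\le1-\varepsilon$, and the iterates of $F_{g_+}$ from $\theta^0$ increase. Call a rectangle containing the patch *full* if $\theta$ reaches $1$ in finitely many steps on every edge leaving it. The patch itself is full.

Add a row or column $t_1,\dots,t_n$ to a full rectangle, so that $n\ge b$. Each $t_j$ eventually receives $1$ from the rectangle. Induction along the row then gives
$$\theta_{t_jt_{j+1}}\ge\min\{1,j\varepsilon\},\qquad\theta_{t_{j+1}t_j}\ge\min\{1,(n-j)\varepsilon\}.$$
Since $(n-1)\varepsilon\ge1$, each $t_j$ receives a total of at least $1$ from within the row. It thus receives at least $2$ from within the enlarged rectangle. Every edge from $t_j$ to the outside then reaches the value $1$, so the enlarged rectangle is full.

Repeating this step exhausts the grid, and every unobserved node eventually receives a total of at least $2$. By Lemma 4 and (12),
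$$\frac{\sum_{j\ne i}\mathbb B_s(j)}{\mathbb B_s(i)}\le\frac{R^{2\Delta+2}4^\Delta m}{\Lambda^2}=\frac{R^2Am}{\Lambda^2}\le R^2\Lambda^{-\varepsilon}.$$

**Part 2.** Now $g_-\ge1$. An unobserved node has at most one neighbor in the patch, so $F_{g_-}(\theta^0)=\theta^0$. By Lemma 4 and (12), every normalized belief at an unobserved node is at most $R^{2\Delta+2}2^\Delta\Lambda/m\le R^2/\Lambda$. ∎

### 4.5 Proof of Proposition 5

Without the diagonal, the value of a message at index $j$ lies in $[(1-w(j))/R,\ R]$. Each incoming weight vector exceeds $\frac12$ in at most one coordinate. So at least $m-\Delta$ of the unnormalized new weights are at least $(2R)^{-\Delta}$, while all are at most $R^\Delta$. The normalized weights are therefore at most $(2R^2)^\Delta/(m-\Delta)\le A/m$.

At such weights the deleted term is at most $r\Lambda A/m$, whereas the original message value is at least $1/r$. ∎

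## 5 Verification of the Examples

**Assumptions (A) and (B).** For the linear kernel, $K=(1+\langle x,x'\rangle)/(1+\lambda)$, and both assumptions follow from Khintchine's inequality.

The Gaussian kernel factorizes as
$$k(x,x')=e^{-\tau}\prod_{l=1}^p\big(\cosh(\tau/p)+x_lx'_l\sinh(\tau/p)\big).$$
Its eigenvalue on characters of degree $n$ is $\mu_n=\mu_0\tanh^n(\tau/p)$, where $\mu_0\to e^{-\tau}$. Put $h_n=\mu_n/(\mu_n+\lambda)$. Then $h_n\to1$ for $n\le n_0$, and $h_n\sim\mu_n/\lambda$ uniformly for $n>n_0$. The identities $\Lambda=\sum_n\binom pnh_n$ and $\sigma^2=\sum_n\binom pnh_n^2$ give (6).

Bonami's inequality states that $\|f\|_{L^q}\le(q-1)^{n/2}\|f\|_{L^2}$ for $f$ of degree $n$ and $q\ge2$ (O'Donnell, 2014). Apply it degree by degree, with Cauchy–Schwarz for the second bound:
$$\|K_x\|_{L^q}\le\sum_n(q-1)^{n/2}h_n\binom pn^{1/2},\qquad\|f\|_{L^q}\le\Big(\sum_n(q-1)^nh_n\Big)^{1/2}\|f\|.$$
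The terms with $n\le n_0+1$ are $O(\sigma)$ in the first sum and $O(1)$ in the second. The later terms decay geometrically. This proves (A) and (B).

Both exponents in the formula for $\sigma^2$ are smaller than $\alpha$. Hence for $\Delta\ge4$ we have $m^\star\gtrsim\Lambda^3/\sigma^2\ge\Lambda^{2+\varepsilon}$ for some $\varepsilon>0$.

**The constant $c_\Delta$.** Consider the linear kernel, or the Gaussian kernel with $1<\alpha<3/2$. The estimates above show that $K(x,X)-\langle x,X\rangle$ has $L^q$ norm $o(\sqrt p)$. So $Z_p=K(x,X)/\sqrt p$ converges to $Z$ in all moments, and
$$m^\star=\Lambda^dp^{(1-d)/2}\sup_{z>0}\frac z{\mathbb E(z+Z_p)^d}.$$
For even $d$, the function under the supremum converges uniformly. For odd $d$, nonnegativity of the coefficients bounds the supremum by $1/(d\,\mathbb EZ_p^{d-1})\to1/d!!$. Taking $z$ fixed and small gives the matching lower bound.

**Condition (P).** We use the familiar splitting of a high dimensional kernel matrix into a constant part and a diagonal part (compare El Karoui, 2010). By Hoeffding's inequality, with probability tending to one, all inner products between distinct training points at a node are $O(\sqrt{p\log p})$. With $J$ the all-ones matrix,
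$$\frac{L_s}{\lambda m}=\chi J+\frac\Lambda mI+E,\qquad\chi=\frac{e^{-\tau}}{\lambda m}.$$
Since $\alpha<1/2$, the entries of $E$ are uniformly $o(1/m)$.

Let $T=((1+\Lambda/m)I+E)^{-1}$. The Neumann series shows that $T-(1+\Lambda/m)^{-1}I$ also has entries $o(1/m)$. As $\Lambda/m\to0$, every entry of $T\mathbf 1$ is $1+o(1)$. The Sherman–Morrison formula gives
$$H_s=I-T+\frac{\chi\,(T\mathbf 1)(T\mathbf 1)^\top}{1+\chi\,\mathbf 1^\top T\mathbf 1}.$$
Because $\chi m\to\infty$, the matrix $mH_s$ has off-diagonal entries $1+o(1)$ and diagonal entries $(1+o(1))\Lambda$. ∎

## References

Aizenman, M., and Lebowitz, J. (1988). Metastability effects in bootstrap percolation. *J. Phys. A*, 21.

Braunstein, A., Ramezanpour, A., Zecchina, R., and Zhang, P. (2011). Inference and learning in sparse systems with multiple states. arXiv:1104.2775.

Earle, C., and Hamilton, R. (1970). A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.*, 16.

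El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.*, 38.

Furtlehner, C., Lasgouttes, J.-M., and Auger, A. (2010). Learning multiple belief propagation fixed points for real time inference. *Physica A*, 389. arXiv:0903.4860.

Galanis, A., Štefankovič, D., and Vigoda, E. (2015). Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *J. ACM*, 62.

Guédon, O., and Rudelson, M. (2007). $L_p$-moments of random vectors via majorizing measures. *Adv. Math.*, 208. arXiv:math/0507023.

Häggström, O. (1996). The random-cluster model on a homogeneous tree. *Probab. Theory Related Fields*, 104.

Heinemann, U., and Globerson, A. (2011). What cannot be learned with Bethe approximations. *UAI*.

Iatropoulos, G., Brea, J., and Gerstner, W. (2022). Kernel memory networks: a unifying framework for memory modeling. *NeurIPS*.

Ihler, A., Fisher, J., and Willsky, A. (2005). Loopy belief propagation: convergence and effects of message errors. *JMLR*, 6.

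Krotov, D., and Hopfield, J. (2016). Dense associative memory for pattern recognition. *NeurIPS*.

Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, Z., Meunier, D., Mollenhauer, M., and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. *NeurIPS*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Song, L., Gretton, A., Bickson, D., Low, Y., and Guestrin, C. (2011). Kernel belief propagation. *AISTATS*. arXiv:1105.5592.

Song, L., Gretton, A., and Guestrin, C. (2010). Nonparametric tree graphical models. *AISTATS*.

Song, L., Huang, J., Smola, A., and Fukumizu, K. (2009). Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*.
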